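# The Fastest Step Size Decay for the Subgradient Method on the Grassmannian with Applications to Robust Subspace Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

With step sizes $\mu\beta^k$, the speed of the projected Riemannian subgradient method is set by the smallest decay factor $\beta$ for which it still reaches the solution. We determine this factor for Dual Principal Component Pursuit (DPCP). It is $(1+\rho)/2$, where $\rho$ is the ratio of the outlier gradient to the inlier slope at the true subspace. A smaller factor fails from some initial points on every non-degenerate dataset. In the high-dimensional random spherical model, every larger factor gives local linear convergence, for hyperplanes at all $\rho<1$ and for arbitrary codimension when $\rho\ge1/2$. For hyperplanes the transition is all-or-nothing: below the threshold, arbitrarily slight randomness in the step sizes makes the method fail almost surely from every initial point other than the solution. The resulting iteration count grows like $(1-\rho)^{-1}$, whereas earlier analyses of this method give $(1-\rho)^{-2}$ at best.

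## 1 Introduction

Robust subspace recovery [2, 3, 4, 5] and orthogonal dictionary learning [6] lead to non-smooth problems on the Grassmannian. A standard solver is the projected Riemannian subgradient method with step sizes $\mu\beta^k$. Zhu, Ding, Tsakiris, Robinson and Vidal [1] proved that it converges linearly under a Riemannian regularity condition (RRC). The best factor they allow is $\beta=\sqrt{1-3\alpha^2/4\xi^2}$, where $\alpha$ bounds the slope towards the solution from below and $\xi$ bounds the subgradients from above.

For the DPCP experiment in [1], their guarantee requires $\beta>0.98$. Yet the experiment converges at $\beta=0.7$ and stalls at $\beta=0.6$. This raises the question studied here: *where is the transition, and what property of the data determines it?*

Geometric step sizes go back to Goffin [7] and Shor [8]; see also [9]. Goffin found the fastest decay that normalized subgradient steps can sustain in the worst case over functions with a given condition number. Later work treats sharp weakly convex functions in Euclidean space [10] and on the Stiefel manifold [11, 12], and piecewise geometric schedules for subspace recovery [3, 4]. These later results are sufficient conditions, and the rates in [1, 10, 11] have the form $1-\Theta(\alpha^2/\xi^2)$. To our knowledge, the actual threshold has not been identified for a subspace recovery problem.

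Our contributions are as follows.

- We introduce a tilted regularity condition (Definition 1), under which the subgradients resemble those of the cone $\|Y\|-\rho\langle E,Y\rangle$. For round cones, and for a wider class when $\rho\ge1/2$, Theorem 1 gives convergence down to $\beta=(1+\rho)/2$.
- We prove matching lower bounds. Smaller factors fail on an open set (Proposition 1). For round cones and slightly random steps, they fail almost surely from every wrong starting point (Theorem 2). Over any fixed horizon, other non-increasing schedules gain at most a factor of about two in error (Proposition 2).
- For DPCP, the lower bound holds for every non-degenerate dataset (Proposition 3). In the random spherical model we verify the regularity condition in every codimension, with an explicit $\rho$ (Theorem 3). For the experiment of [1], the formula gives the threshold $0.68$.

## 2 Background and Notation

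We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. Let $D=c+d$, and let $\mathbb O(c,D)$ be the set of $D\times c$ matrices with orthonormal columns. Matrices with the same span are identified.

Let $f$ be a locally Lipschitz function on the Grassmannian. Fix a measurable choice $\mathcal G(B)$ of Riemannian subgradient, with $B^\top\mathcal G(B)=0$ and $\mathcal G(BQ)=\mathcal G(B)Q$ for orthogonal $Q$. The method of [1] is
$$B_{k+1}=\operatorname{orth}\big(B_k-\mu_k\mathcal G(B_k)\big),\tag{1}$$
where orth returns an orthonormal basis of the column span.

Let $B^\star\in\mathbb O(c,D)$ be the target, and let $S\in\mathbb O(d,D)$ span its orthogonal complement. Near $B^\star$ we use the coordinates
$$Y=S^\top B\,(B^{\star\top}B)^{-1}\in\mathbb R^{d\times c},\qquad B(Y)=(SY+B^\star)C,\qquad C=(I+Y^\top Y)^{-1/2}.$$
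The singular values of $Y$ are the tangents of the principal angles, so $\|Y\|$ is at least the distance used in [1]. We write $Y_k$ for the coordinates of $B_k$ and set $P(Y)=S^\top\mathcal G(B(Y))$.

Except in §3.2.3, the step sizes are
$$\mu_k=\mu\beta^ks_k,\qquad 0<\beta<1,\qquad s_k\in[1-\theta,1+\theta],\qquad 0\le\theta<1.\tag{2}$$
The steps are *plain* if $\theta=0$. They are *randomized* if $\theta>0$ and the $s_k$ are independent and uniform.

## 3 Projected Riemannian Subgradient Method

We first state the regularity condition (§3.1) and then locate the threshold under it (§3.2). All proofs are in the supplementary material.

### 3.1 $(\rho,\lambda,\delta,\epsilon)$-Tilted Regularity Condition (TRC)

**Definition 1.** Let $\rho\in[0,1)$, $\lambda\in\{0,\frac12\}$, $\delta\in(0,1]$ and $\epsilon\in(0,\frac1{10}]$. The function $f$ satisfies the $(\rho,\lambda,\delta,\epsilon)$-TRC if there are $L>0$ and a matrix $E$ with $\|E\|=1$ such that $F(Y):=P(Y)/L+\rho E$ obeys
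$$\|F(Y)\|\le1+\delta,\qquad\langle F(Y),Y\rangle\ge|Y|_\lambda-\delta\|Y\|\tag{3}$$
whenever $\|Y\|\le\epsilon$. Here $|Y|_\lambda^2:=(1-\lambda)\|Y\|^2+\lambda\langle Y,E\rangle^2$.

For $\lambda=0$, the TRC says that $P/L$ is close to the gradient of the round tilted cone $\|Y\|-\rho\langle E,Y\rangle$. The weaker case $\lambda=\frac12$ is needed for DPCP in higher codimension. We write $h:=L\mu$ for the initial step length.

Testing $Y=\pm tE$ shows that the RRC constants are at best $\alpha\approx(1-\rho)L$ and $\xi\approx(1+\rho)L$. An analysis based only on $\alpha$ and $\xi$ must allow the smallest slope and the largest subgradient to occur at the same point. The TRC records that they occur on opposite sides of the solution.

### 3.2 Convergence Analysis

#### 3.2.1 Decay factors above the threshold

Define
$$\beta_+=\begin{cases}(1+\rho)/2,&\rho\ge\lambda,\\[2pt](1-\rho^2)/\sqrt{2-4\rho^2},&\rho<\lambda=\frac12.\end{cases}\tag{4}$$

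**Theorem 1.** *Suppose the TRC holds, and let $\eta=\delta+3\theta+30\epsilon^2$. If $\beta\ge\beta_++3\eta$ and $\|Y_0\|\le h\le\epsilon/2$, then for any choice of the $s_k$ in (2),*
$$\|Y_k\|\le2h\beta^k\quad\text{for all }k\ge0.$$

As $\rho\to1$, the gap $1-\beta$ can be about $(1-\rho)/2$, while $\alpha^2/\xi^2$ is of order $(1-\rho)^2$. The proof does not track the distance to the solution. It confines the rescaled iterates $y_k=Y_k/(h\beta^k)$ to a set shifted in the direction $E$. Rescaling by the step size is a familiar device, used recently in [13, 14] to construct counterexamples for stochastic subgradient methods.

#### 3.2.2 Decay factors below the threshold

**Proposition 1.** *Suppose the TRC holds, the steps are plain, $\beta<\frac{1+\rho}2-\delta-30\epsilon^2$ and $h\le(1-\beta)\epsilon/9$. Then there is an open set of initial points, with $B^\star$ in its closure, from which (1) converges to a subspace other than $B^\star$.*

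The reason is simple. A point just on the steep side of the solution is thrown a distance $(1+\rho)h$ onto the shallow side. All later steps together return it by at most $(1-\rho)h\beta/(1-\beta)$. These distances are equal at $\beta=(1+\rho)/2$. In one dimension this is the classical stability condition for expansions in a non-integer base; see [15].

In high dimension this open set can have tiny measure, so one might hope that typical runs avoid it. For randomized steps, the next result rules this out.

**Theorem 2.** *Let $\beta<\frac{1+\rho}2$ and $\theta>0$. There is $\delta_0=\delta_0(\rho,\beta,\theta)>0$, independent of the dimensions, with the following property. If the $(\rho,0,\delta_0,\epsilon)$-TRC holds for some $\epsilon$, then for every $\mu>0$ and every $B_0\ne B^\star$, the method with randomized steps satisfies*
$$\mathbb P(B_k\to B^\star)=0.$$

Slight randomization is harmless above the threshold, by Theorem 1. The proof of Theorem 2 reduces the rescaled iteration to a map of the plane that expands the measure $da\,db/|b|$ by exactly $1/\beta$. This expansion prevents the reachable set from avoiding the line through $E$. The passage from reachability to an almost sure statement is a standard Markov chain argument [16].

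#### 3.2.3 Other non-increasing step sizes

**Proposition 2.** *Fix $\rho\in[0,1)$, $\tau>0$ and $1\ge\ell_0\ge\dots\ge\ell_{n-1}>0$. Suppose the TRC holds with $\delta$ and $\epsilon$ small enough in terms of these numbers. If $\mu_k=h\ell_k/L$ with $0<h\le\epsilon/(1+4n)$, then some initial point with $\|Y_0\|\le h$ has*
$$\|Y_n\|\ge(1-\tau)\,h\Big(\frac{1+\rho}2\Big)^n.$$

This covers piecewise geometric schedules. When $\rho\ge\lambda$ and $\delta,\epsilon\to0$, it matches Theorem 1 up to a factor of two.

## 4 Application to DPCP

The data are $N$ inliers $x_i\in\operatorname{Span}(S)$ and $M$ outliers $o_j\in\mathbb R^D$. DPCP minimizes $f(B)=\sum_{\tilde x}\|B^\top\tilde x\|$, where the sum runs over all data points. As in [1], we take
$$\mathcal G(B)=(I-BB^\top)\sum_{\tilde x}\tilde x\operatorname{sign}(\tilde x^\top B),$$
with $\operatorname{sign}(v)=v/\|v\|$ and $\operatorname{sign}(0)=0$. The local behavior is governed by the inlier norm and the outlier gradient,
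$$\varphi(Y)=\sum_i\|Y^\top S^\top x_i\|,\qquad Z=S^\top\sum_jo_j\operatorname{sign}(o_j^\top B^\star).$$

### 4.1 Arbitrary Data

**Proposition 3.** *Suppose the inliers span $\operatorname{Span}(S)$ and no outlier lies in it. Let $\rho^\star=\max\{\langle Z,V\rangle:\varphi(V)=1\}$.*

*(i) If $\beta<(1+\rho^\star)/2$, the conclusion of Proposition 1 holds for plain steps and all small $\mu$.*

*(ii) If $d=1$ and $\rho^\star<1$, then for every $\delta$ the $(\rho^\star,0,\delta,\epsilon)$-TRC holds for all small $\epsilon$.*

Thus, when fitting a line, $(1+\rho^\star)/2$ is the exact local threshold for every such dataset.

### 4.2 Random Spherical Model

Now let the data be independent, with inliers uniform on the unit sphere of $\operatorname{Span}(S)$ and outliers uniform on the unit sphere of $\mathbb R^D$. Put $m=\min(c,d)$, and let $\gamma_k=\mathbb E\|g\|/\sqrt k$ for a standard Gaussian $g\in\mathbb R^k$. We consider any sequence of problems with
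$$D\to\infty,\qquad\frac Nd\to\infty,\qquad\rho_D:=\frac{\gamma_d}{\gamma_m}\,\frac dN\sqrt{\frac MD}\to\rho\in[0,1).\tag{5}$$
Set $L=\gamma_mN/(\gamma_d\sqrt d)$. Set $\lambda=0$ if $m=1$, and $\lambda=\frac12$ otherwise.

**Verification of the regularity condition.** For $m\ge2$, the norm $\mathbb E\varphi$ is not Euclidean. The main step is a lower bound on it in terms of the Frobenius and nuclear norms (Lemma 5).

**Theorem 3.** *Under (5), there are $\delta_D\to0$ and $\epsilon_D\to0$ such that DPCP satisfies the $(\rho,\lambda,\delta_D,\epsilon_D)$-TRC with probability tending to one. If also*
$$N/(cd^{3/2}\log N)\to\infty,\tag{6}$$
*then $\epsilon_D$ may be any sequence that is $o(1/\log N)$.*

Together with §3.2, this gives the threshold.

**Corollary 1.** *Assume (5), fix $\beta$ and $\theta$, and let $0<h\le(1-\beta)\epsilon_D/9$. With probability tending to one over the data, the following hold.*

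*(i) If $\beta>\beta_++9\theta$, then $\|Y_k\|\le2h\beta^k$ for all $k$, from every initial point with $\|Y_0\|\le h$.*

*(ii) If $\beta<(1+\rho)/2$, plain steps fail from a non-empty open set of such points.*

*(iii) If $\beta<(1+\rho)/2$ and $m=1$, randomized steps fail almost surely from every $B_0\ne B^\star$, with no restriction on $h$.*

Parts (i) and (ii) match when $m=1$ or $\rho\ge\frac12$. With somewhat fewer outliers, the usual spectral initialization lies in the required neighborhood.

**Corollary 2.** *Assume (5), (6) and $\sqrt m\,\rho_D\log N\to0$. Let $B_0$ consist of the bottom $c$ eigenvectors of $\sum\tilde x\tilde x^\top$, and choose $h$ with $\sqrt m(\rho_D+d/N)\ll h\ll1/\log N$. Fix $\beta>\frac12$ if $m=1$, and $\beta>1/\sqrt2$ otherwise. With probability tending to one, plain steps give $\|Y_k\|\le2h\beta^k$ for all $k$.*

For hyperplanes, the method therefore approaches the rate of bisection, however large $D$ is. From a random direction, the transition is at $(1+\rho)/2$ for all $m$ and $\rho$, provided that success is measured by the relative final error.

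**Theorem 4.** *Assume (5), use randomized steps with fixed $\beta$ and $\theta$, and let $0<h\le(1-\beta)\epsilon_D/9$. Let $Y_0=hW$, where $W$ is an independent uniform matrix of unit norm. Then $Y_\infty=\lim Y_k$ exists with probability tending to one. The ratio $\|Y_\infty\|/\|Y_0\|$ tends to zero in probability if $\beta\ge\frac{1+\rho}2+9\theta$. It is bounded away from zero in probability if $\beta<\frac{1+\rho}2$.*

**Comparison with experiments.** Figure 2b of [1] uses $D=100$, $c=10$, $N=1500$ and $M=3500$. These values give $\rho_D\approx0.363$, so $(1+\rho_D)/2\approx0.68$ and $\beta_+\approx0.72$. The reported runs fail at $0.5$ and $0.6$ and succeed from $0.7$ on. The constants in [1, Theorem 2] satisfy $\alpha/\xi\le1/\sqrt{2c}$, so they require $\beta\ge\sqrt{1-3/(8c)}>0.98$. That experiment has moderate size and a spectral start, so it is a consistency check and not an instance of our theorems.

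## 5 Conclusion and Discussion

The outliers tilt the DPCP objective at the solution, and the tilt $\rho$ limits the step size decay to $(1+\rho)/2$. Three questions remain open.

**Small tilt in higher codimension.** For $m\ge2$ and $\rho<\frac12$, we only place the threshold for exact convergence between $(1+\rho)/2$ and $\beta_+\le\frac34$.

**Initialization.** For $\rho>0$ our convergence results are local. We also do not know whether plain steps below the threshold fail from almost every initial point.

**Other step rules.** The lower bounds do not cover general non-monotone or adaptive steps. Normalizing the subgradient can help: on the exact round cone, the theorem of [7] gives the rate $\rho$ when $\rho\ge1/\sqrt2$.

# Supplementary Material

## A The Iteration in Coordinates

**Lemma 1.** *If $\|Y_k\|\le\epsilon\le\frac1{10}$ and $\mu_k\|P(Y_k)\|\le3\epsilon$, then*
$$\|Y_{k+1}-Y_k+\mu_kP(Y_k)\|\le5\epsilon^2\mu_k\|P(Y_k)\|.$$

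*Proof.* Write $Y=Y_k$, $P=P(Y)$ and $\Gamma=PC^{-1}$. From $B^\top\mathcal G=0$ we get $B^{\star\top}\mathcal G=-Y^\top P$. Hence
$$Y_{k+1}=(Y-\mu_k\Gamma)(I+\mu_kY^\top\Gamma)^{-1}=Y-\mu_k(I+YY^\top)\,P\,C^{-1}(I+\mu_kY^\top\Gamma)^{-1}.$$
In spectral norm, the three factors multiplying $P$ differ from the identity by at most $\epsilon^2$, $\epsilon^2/2$ and $3.2\epsilon^2$. ∎

Under the TRC, $\|P\|\le3L$. So whenever $\|Y_k\|\le\epsilon$ and $L\mu_k\le\epsilon$,
$$Y_{k+1}=Y_k-L\mu_k\big(F(Y_k)-\rho E+R_k\big),\qquad\|R_k\|\le15\epsilon^2,\qquad\|Y_{k+1}-Y_k\|\le4L\mu_k.\tag{7}$$
For the steps (2), the rescaled iterates $y_k=Y_k/(h\beta^k)$ then satisfy
$$\beta y_{k+1}=y_k-s_k\big(F(Y_k)-\rho E+R_k\big).\tag{8}$$
For $U=Y/\|Y\|$, expanding the square and using (3) gives
$$\|F(Y)-U\|^2\le5\delta+2(1-|U|_\lambda).\tag{9}$$

## B Proof of Theorem 1

**Lemma 2.** *If $0\le\rho'\le\rho$ and $\|q-\rho'E\|\le1$, then $\|q\|^2\le2\beta_+|q|_\lambda$.*

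*Proof.* The function (4) is non-decreasing in $\rho$, so we may assume $\rho'=\rho$. Let $r=\|q\|>0$ and $t=\langle q,E\rangle/r$. The hypothesis reads $r^2\le2\rho rt+1-\rho^2$. We must show $r^2\le4\beta_+^2(1-\lambda+\lambda t^2)$.

If $\rho\ge\lambda$, use $2rt\le r^2/(1+\rho)+(1+\rho)t^2$ to get
$$r^2\le(1+\rho)^2(1-\rho+\rho t^2)\le(1+\rho)^2(1-\lambda+\lambda t^2).$$
If $\rho<\lambda=\frac12$, use $2\rho rt\le\rho^2r^2/(1-\rho^2)+(1-\rho^2)t^2$ to get
$$r^2\le\frac{(1-\rho^2)^2}{1-2\rho^2}(1+t^2).\qquad∎$$

*Proof of Theorem 1.* Let $\mathcal A=\{y:\|y\|^2+2\eta\|y\|\le2|y|_\lambda\}$. We have $\|y\|/\sqrt2\le|y|_\lambda\le\|y\|$, and $\eta<\frac16$ because $\beta_+\ge\frac12$. Thus $\mathcal A$ contains the unit ball and lies in the ball of radius 2. In particular $y_0\in\mathcal A$. It suffices to show that $y_k\in\mathcal A$ implies $y_{k+1}\in\mathcal A$.

If $y_k\in\mathcal A$, then (8) applies. Write it as $\beta y_{k+1}=y_k-F_k+\rho E$, where $\|F_k-F(Y_k)\|\le3\theta+30\epsilon^2$. By (3),
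$$\|y_k-F_k\|^2\le\|y_k\|^2-2|y_k|_\lambda+2\eta\|y_k\|+(1+\eta)^2\le(1+\eta)^2.$$
Apply Lemma 2 to $q=\beta y_{k+1}/(1+\eta)$ with $\rho'=\rho/(1+\eta)$. This gives
$$\|y_{k+1}\|^2+2\eta\|y_{k+1}\|\le2\Big(\frac{\beta_+(1+\eta)}\beta+\sqrt2\,\eta\Big)|y_{k+1}|_\lambda.$$
The bracket is at most 1 because $\beta_++3\eta\le\beta<1$. ∎

## C Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\eta=\delta+30\epsilon^2$ and $\|Y_0\|\le h$. By (7), all iterates stay in the $\epsilon$-ball and converge to some $Y_\infty$.

We always have $\langle F,E\rangle\le1+\delta$. If $Y_0/\|Y_0\|$ is within $\delta/3$ of $-E$, then (3) gives $\langle F(Y_0),E\rangle\le-1+2\delta$. Summing (7), we obtain
$$\langle Y_\infty-Y_0,E\rangle\ge h(1+\rho-2\eta)-\frac{h\beta}{1-\beta}(1-\rho+2\eta)=h\,\frac{1+\rho-2\beta-2\eta}{1-\beta}>0.\tag{10}$$
So $Y_\infty\ne0$ for all sufficiently small such $Y_0$. ∎

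*Proof of Proposition 2.* Consider the scalar recursion $a_{k+1}=a_k-\ell_k(\operatorname{sign}a_k-\rho)$ with $a_0\in[-1,1]$. Discard the finitely many $a_0$ whose orbit meets 0, and let $A_k$ be the set of values of $a_k$. Put $I_k=(-(1-\rho)\ell_k,(1+\rho)\ell_k)$.

The next three statements hold up to finite sets. Since $\ell_0\le1$, the images of $[-1,0)$ and $(0,1]$ cover $I_0$. For $k\ge1$, step $k$ maps $I_k\subset I_{k-1}$ onto itself by exchanging two subintervals. Hence $A_{k+1}\supset I_k$ for all $k$.

Define $e_n=\sup A_n$ and $e_k=e_{k+1}+(1-\rho)\ell_k$. Step $k$ decreases $a_k$ by at most $(1-\rho)\ell_k$, so $e_k\ge\sup A_k$. Thus $e_0\ge1$ and $e_{k+1}\ge(1+\rho)\ell_k$. It follows that $e_k\le2e_{k+1}/(1+\rho)$, and so $e_n\ge((1+\rho)/2)^n$.

Choose $a_0$ with $a_n\ge(1-\tau/2)e_n$, and start from $Y_0=ha_0E$. The iterates stay in the $\epsilon$-ball by (7). Each $a_k$ is non-zero, and $|U|_\lambda\ge|\langle U,E\rangle|$. Therefore (7), (9) and induction show that $\|Y_k/h-a_kE\|\to0$ for $k\le n$ as $\delta,\epsilon\to0$, uniformly in $f$ and $h$. ∎

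## D Proof of Theorem 2

Fix $\beta<(1+\rho)/2$ and $\theta>0$. For $y=ru$ with $r>0$ and $\|u\|=1$, define
$$T_s(y)=\big((r-s)u+s\rho E\big)/\beta.$$
A *control* is a number $s\in(1-\theta,1+\theta)$. We first work in the plane, with coordinates $y=(a,b)$ and $E=(1,0)$. We call $\{b=0\}$ the axis. The starting state is a pair $(r,u)$, and for it we also allow $r=0$ in the formula above.

**Lemma 3.** *Fix a starting state. Let $\mathcal R$ be the set of points $y_n$, $n\ge1$, that can be reached by controls with $y_1,\dots,y_n\ne0$. Then $\mathcal R$ is unbounded.*

*Proof.* The set $\mathcal R$ is non-empty because $u\ne\rho E$. Also $T_s(\mathcal R)\subset\mathcal R\cup\{0\}$ for every control $s$. Suppose that $\mathcal R$ lies in the ball of radius $K$.

*Step 1: $\mathcal R$ misses the axis.* Otherwise, varying one control shows that $\mathcal R$ contains an open interval of the axis. The map $T_1$ stretches any interval avoiding 0 by the factor $1/\beta$. By boundedness, some image of this interval contains 0. Hence $\mathcal R$ contains $(a,0)$ for all small $a<0$, and so also $((a+1+\rho)/\beta,0)$.

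Let $a^\star=(1-\rho)/(1-\beta)$. Our assumption on $\beta$ says that $(1+\rho)/\beta>a^\star$. On the positive axis, $T_1$ multiplies $a-a^\star$ by $1/\beta$. This contradicts boundedness.

If $\rho=0$, then $T_s$ does not depend on $E$. We may then take $E=u$, and Step 1 completes the proof. From now on assume $\rho>0$.

*Step 2: $\mathcal R$ misses the annulus $\{|\,\|y\|-1|<\theta\}$.* For $y$ in this annulus, the control $s=\|y\|$ leads to $s\rho E/\beta$, which is a non-zero point of the axis. Since $T_s$ multiplies $b$ by $(1-s/\|y\|)/\beta$, we also conclude that $T_s(\mathcal R)\subset\mathcal R$.

*Step 3: $\mathcal R$ contains an open disc.* Take $y=ru\in\mathcal R$ and write $T_1y=r'u'$. Put $v=u-\rho E$ and $v'=u'-\rho E$, and let $\Pi$ be the projector orthogonal to $u'$. At $s=1$, the partial derivatives of $(s,s')\mapsto T_{s'}T_sy$ are
$$-\beta^{-2}\big(v-(s'/r')\Pi v\big)\qquad\text{and}\qquad-\beta^{-1}v'.$$
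Suppose they are linearly dependent for every control $s'$. Then both $v$ and $\Pi v$ are multiples of $v'$. Since $\langle v',u'\rangle\ge1-\rho>0$, this forces $\Pi v=0$. So the non-zero vector $v$ is parallel to both $u'$ and $v'$. Hence $\rho E=u'-v'$ is parallel to $u'$, contradicting Step 1. The inverse function theorem now gives an open disc $\mathcal U\subset\mathcal R$, which we shrink so that $|b|\ge b_0>0$ on it.

*Step 4: expansion of measure.* Each set $\mathcal U_n=T_1^n\mathcal U$ is connected and lies in $\mathcal R$. By Step 2, it lies entirely inside or entirely outside the unit circle. On each of these two regions $T_1$ is injective. At radius $r$, its Jacobian has absolute value $|1-1/r|/\beta^2$, and it multiplies $|b|$ by $|1-1/r|/\beta$. For the measure $d\nu=da\,db/|b|$, we therefore have
$$\nu(\mathcal U_n)=\beta^{-n}\nu(\mathcal U).$$
On the other hand, $|1-1/r|\ge\theta/2$ on $\mathcal R$, so $|b|\ge b_0(\theta/2)^n$ on $\mathcal U_n$. Hence
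$$\nu(\mathcal U_n)\le4K\log\big(K(2/\theta)^n/b_0\big)=O(n).$$
The two displays are incompatible. ∎

**Lemma 4.** *For each $K>0$ there are $n\in\mathbb N$, $\zeta>0$ and $p>0$ with the following property in every dimension. Fix $y_0$ with $0<\|y_0\|\le K$. With probability at least $p$ over uniform controls $s_0,\dots,s_{n-1}$, no sequence $y_0,\dots,y_n$ in $\{0<\|y\|\le K\}$ satisfies $\|y_{k+1}-T_{s_k}y_k\|\le\zeta$ for all $k<n$.*

*Proof.* The exact orbit stays in a plane containing $E$ and $y_0$. The starting states $(r,u)$ in that plane with $0\le r\le K$ form a compact set. For each of them, Lemma 3 gives finitely many controls whose orbit avoids 0 after time zero and leaves the ball of radius $K$.

The first step is continuous in $(r,u,s_0)$, including at $r=0$. For the later steps, we have the dimension-free bound
$$\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le\frac{2\|y-y'\|}{\|y'\|}.\tag{11}$$
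So the exit persists for nearby starting states, for a box of nearby controls, and for small errors in any direction of the ambient space. Take a finite subcover, then the largest length, the smallest error tolerance and the smallest box probability. ∎

*Proof of Theorem 2.* Apply Lemma 4 with $K=8/(1-\beta)$. Choose $\delta_0$, and decrease $\epsilon$, so that $2(\sqrt{5\delta_0}+15\epsilon^2)/\beta\le\zeta$.

If $S^\top B_k\ne0$, at most one value of $\mu_k$ solves $S^\top B_k=\mu_kS^\top\mathcal G(B_k)$. So almost surely $B_k\ne B^\star$ for all $k$.

Suppose in addition that $B_k\to B^\star$. Then (7) holds for all large $k$, and $\|Y_k\|\le\sum_{j\ge k}8h\beta^j=Kh\beta^k$. By (8) and (9), there is $k_0$ such that
$$0<\|y_k\|\le K\quad\text{and}\quad\|y_{k+1}-T_{s_k}y_k\|\le\zeta\qquad\text{for all }k\ge k_0.$$
For fixed $k_0$, apply Lemma 4 conditionally to $j$ successive blocks of $n$ steps. This bounds the probability of the displayed event by $(1-p)^j$ for every $j$, so that probability is zero. A union over $k_0$ finishes the proof. ∎

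## E Proof of Proposition 3

Put $\tilde Y=S^\top B(Y)=YC$, so that $\|\tilde Y-Y\|\le\|Y\|^3$. For DPCP,
$$P(Y)=(I-\tilde Y\tilde Y^\top)J(Y)+H(Y),\tag{12}$$
where, with $B=B(Y)$,
$$J(Y)=\sum_iS^\top x_i\operatorname{sign}(x_i^\top S\tilde Y),\qquad H(Y)=S^\top(I-BB^\top)\sum_jo_j\operatorname{sign}(o_j^\top B).$$
The inlier term satisfies
$$\langle J(Y),V\rangle\le\varphi(V)\ \text{ for all }V,\qquad\langle J(Y),\tilde Y\rangle=\varphi(\tilde Y).\tag{13}$$
Since no outlier lies in $\operatorname{Span}(S)$, the function $H$ is continuous at 0, with $H(0)=Z$. Thus $P(Y)=J(Y)+Z+o(1)$ as $Y\to0$.

(i) Choose $V$ with $\varphi(V)=1$ and $\langle Z,V\rangle=-\rho^\star$. By (13), $\langle P(Y),V\rangle\le1-\rho^\star+o(1)$ as $Y\to0$. If also $Y/\varphi(Y)\to-V$, then $\langle P(Y),V\rangle\to-1-\rho^\star$.

By Lemma 1, the iterates stay within $\|Y_0\|+O(\mu)$ of 0. The summation in (10) therefore gives
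$$\langle Y_\infty-Y_0,V\rangle\ge\mu\,\frac{1+\rho^\star-2\beta-o(1)}{1-\beta}$$
as $\mu\to0$, $Y_0\to0$ and $Y_0/\varphi(Y_0)\to-V$. Taking $\|Y_0\|$ small compared with $\mu$ proves (i).

(ii) If $d=1$, then $\varphi=L\|\cdot\|$ with $L=\sum_i\|x_i\|$, and $J(Y)=L\operatorname{sign}(Y)$. Choose a unit $E$ with $Z=-\rho^\star LE$. Then $F(Y)=\operatorname{sign}(Y)+o(1)$, which gives (3). ∎

## F Proof of Theorem 3

Let $\sigma_1,\dots,\sigma_m$ be the singular values of $Y$, and let $\omega$ be uniform on the unit sphere of $\mathbb R^m$. Define
$$\bar\varphi(Y)=\mathbb E\Big(m\sum_j\sigma_j^2\omega_j^2\Big)^{1/2},\qquad\Delta(Y)^2=\sum_j\sigma_j^4-\frac{\|Y\|^4}m.$$
Thus $\Delta(Y)$ is the norm of the traceless part of the $m\times m$ Gram matrix of $Y$. For a standard Gaussian $g\in\mathbb R^d$, we have $\mathbb E\|Y^\top g\|=\gamma_m\bar\varphi(Y)$. It follows that $\bar\varphi$ is a norm and that $\mathbb E\varphi=L\bar\varphi$. Also $\bar\varphi\le\|\cdot\|$, with equality when $m=1$.

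### F.1 The expected inlier norm

**Lemma 5.** *If $\|Y\|=1$, then*
$$\bar\varphi(Y)^2\ge\tfrac12\big(1+\|Y\|_*^2/m\big)\qquad\text{and}\qquad\bar\varphi(Y)^2\ge1-2\Delta(Y)^2\ge1-2\|Y\|_2^2.$$

*Proof.* We may assume $m\ge2$ and, by continuity, that all $\sigma_j>0$. Put $v_j=\sqrt m\,\sigma_j$ and $X=\sum_jv_j^2\omega_j^2$. Then $\mathbb EX=1$ and $1-\bar\varphi(Y)^2=\operatorname{Var}\sqrt X$. The second claim follows from
$$\operatorname{Var}\sqrt X\le\mathbb E(\sqrt X-1)^2\le\mathbb E(X-1)^2=\frac{2m}{m+2}\Delta(Y)^2.$$

For the first claim, note that $\sqrt X$ is even. The smallest non-zero eigenvalue of the spherical Laplacian on even functions is $2m$. Hence $\operatorname{Var}\sqrt X\le\mathbb E\|\nabla\sqrt X\|^2/(2m)$. The spherical gradient satisfies
$$\|\nabla\sqrt X\|^2=\sum_{i<j}\frac{(v_i^2-v_j^2)^2\omega_i^2\omega_j^2}X\le\sum_{i<j}\frac{(v_i^2-v_j^2)^2\omega_i^2\omega_j^2}{v_i^2\omega_i^2+v_j^2\omega_j^2}.$$
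Use polar coordinates for $(\omega_i,\omega_j)$, together with $\mathbb E(\omega_i^2+\omega_j^2)=2/m$ and
$$\frac1{2\pi}\int_0^{2\pi}\frac{\cos^2t\,\sin^2t}{v_i^2\cos^2t+v_j^2\sin^2t}\,dt=\frac1{2(v_i+v_j)^2}.$$
This gives $\mathbb E\|\nabla\sqrt X\|^2\le\frac1m\sum_{i<j}(v_i-v_j)^2=m-\|Y\|_*^2$. ∎

**Lemma 6.** *If $\|E\|=1$ and $\Delta(E)\to0$, then $\bar\varphi(Y)\ge|Y|_{1/2}-o(1)$ uniformly over $\|Y\|=1$.*

*Proof.* We have $\|E\|_2^2\le1/m+\Delta(E)$. By passing to subsequences, we may assume that $m$ is bounded or that $m\to\infty$.

If $m$ is bounded, then $\langle Y,E\rangle^2\le\|Y\|_*^2\|E\|_2^2\le\|Y\|_*^2/m+o(1)$, and Lemma 5 applies.

If $m\to\infty$, let $t=\|E\|_2^{1/2}$, which tends to 0. Split the singular value decomposition as $Y=Y'+Y''$, where $Y'$ carries the singular values above $t$. Then $\|Y'\|_*\le1/t$, so $|\langle Y,E\rangle|\le\|Y''\|+t$. Jensen's inequality for the Euclidean norm of $\mathbb R^2$ and Lemma 5 give
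$$\bar\varphi(Y)^2\ge\bar\varphi(Y')^2+\bar\varphi(Y'')^2\ge\tfrac12\|Y'\|^2+\|Y''\|^2-2t^2=\tfrac12(1+\|Y''\|^2)-2t^2.\qquad∎$$

### F.2 Concentration of the inliers

For a standard Gaussian $g\in\mathbb R^c$, we have $\|Y^\top x\|=\sqrt{\pi/2}\;\mathbb E_g|x^\top Yg|$. Hence
$$|\varphi(Y)-L\bar\varphi(Y)|\le\sqrt{\pi/2}\,\|Y\|\sup_{\|v\|=1}\Big|\sum_i\big(|x_i^\top Sv|-\mathbb E|x_i^\top Sv|\big)\Big|.$$
By symmetrization and contraction [17], the supremum has expectation at most $4\,\mathbb E\|\sum_i\varepsilon_ix_i\|\le4\sqrt N$, where the $\varepsilon_i$ are random signs. This is $o(L)$. Therefore
$$\sup_{\|Y\|=1}|\varphi(Y)/L-\bar\varphi(Y)|=o_P(1).\tag{14}$$

### F.3 The outlier gradient at the solution

Write $Z=\sum_jp_jw_j^\top$, where $p_j=S^\top o_j$ and $w_j=\operatorname{sign}(B^{\star\top}o_j)$. The vector $w_j$ is uniform and independent of $p_j$. We have
$$\mathbb E\|p_1\|^2=\frac dD,\qquad\mathbb E\|p_1\|^4\le\frac{3d^2}{D^2},\qquad\mathbb E\langle p_1,p_2\rangle^2=\frac d{D^2},\qquad\mathbb E\langle w_1,w_2\rangle^2=\frac1c.$$
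Put $\kappa^2=Md/D=(\rho_DL)^2$. The summands of $Z$ are symmetric, so only paired indices contribute to its moments. Expanding gives $\mathbb E\|Z\|^2=\kappa^2$ and
$$\operatorname{Var}\|Z\|^2\le\kappa^4\Big(\frac3M+\frac2{cd}\Big),\qquad\mathbb E\operatorname{tr}\big((Z^\top Z)^2\big)\le\kappa^4\Big(\frac3M+\frac1c+\frac1d+\frac1{cd}\Big).$$
Since $\mathbb E\|Z\|^4\ge\kappa^4$, it follows that $\mathbb E\Delta(Z)^2\le\kappa^4(3/M+4/D)$.

If $\rho>0$, then $M\to\infty$, and we set $E=-Z/\|Z\|$. If $\rho=0$, we take any unit $E$ with $\Delta(E)=0$. In both cases,
$$\|Z/L+\rho E\|=o_P(1),\qquad\Delta(E)=o_P(1).\tag{15}$$

### F.4 The outlier gradient near the solution

We need
$$\sup_{\|Y\|\le\epsilon_D}\|H(Y)-Z\|=o_P(L).\tag{16}$$
Since $H$ is almost surely continuous at 0, this holds for some sequence $\epsilon_D\to0$. We now prove it for any $\epsilon=\epsilon_D=o(1/\log N)$ under (6). In that case $D\le N$ eventually, and $M=O(N^3)$.

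*One pair $(Y,V)$.* Fix $\|Y\|\le\epsilon$ and $\|V\|=1$. Then $\langle H(Y)-Z,V\rangle=\sum_j\psi(o_j)$, where
$$\psi(o)=p^\top V(w_Y-w)-\|B^\top o\|\;w_Y^\top\tilde Y^\top Vw_Y.$$
Here $p=S^\top o$, $w=\operatorname{sign}(B^{\star\top}o)$ and $w_Y=\operatorname{sign}(B^\top o)$. Each summand of $H(Y)$ has norm at most 1, and has mean zero by reflection in $\operatorname{Span}(B)$. So $|\psi|\le2$ and $\mathbb E\psi=0$. We claim that
$$\mathbb E\psi^2=O\big(\epsilon/(cD)\big).\tag{17}$$

In the second term of $\psi$, the vector $w_Y$ is uniform and independent of $\|B^\top o\|$, and $\|\tilde Y^\top V\|_*\le\epsilon$. Its $L^2$ norm is therefore at most $\sqrt{c/D}\cdot\sqrt3\,\epsilon/c$.

The first term is homogeneous of degree one in $o$. Its second moment is thus $1/D$ times the one obtained when $(S^\top o,B^{\star\top}o)$ is replaced by a standard Gaussian pair $(g_1,g_2)$. Put $t=\|Y^\top g_1\|$. Since $B^\top o$ becomes $C(Y^\top g_1+g_2)$, inequality (11) gives
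$$\|w_Y-w\|\le2\min(1,t/\|g_2\|)+2\|(C-I)w\|.$$
We have $\mathbb E\|(C-I)w\|^2\le\epsilon^4/c$ and
$$\mathbb E_{g_2}\min(1,t^2/\|g_2\|^2)\le4(t+t^2)/c.$$
For $c\ge3$, the last bound follows from $\mathbb E\|g_2\|^{-2}=1/(c-2)$. For $c\le2$, it follows by keeping one coordinate of $g_2$ and bounding its density by $1/\sqrt{2\pi}$. Finally, $\mathbb E[\|V^\top g_1\|^2(t+t^2)]=O(\epsilon)$ by Cauchy–Schwarz. This proves (17).

*A net.* Take an $N^{-20}$-net $\mathcal N$ of the $\epsilon$-ball with at most $(3N^{20})^{cd}$ points. Take a $\frac12$-net of unit matrices $V$ with at most $5^{cd}$ points. Bernstein's inequality, (17) and a union bound give
$$\max_{Y\in\mathcal N}\|H(Y)-Z\|=O_P\big(\kappa\sqrt{\epsilon\log N}+cd\log N\big)=o_P(L).$$

*Between net points.* Call $o_j$ bad for $Y\in\mathcal N$ if $\|B(Y)^\top o_j\|\le N^{-10}$. The expected number of bad outliers is $O(M\sqrt D\,N^{-10})$, which is eventually at most $N^{-6}$. The probability that some net point has $4cd$ or more bad outliers is therefore at most $(3N^{20})^{cd}N^{-24cd}\to0$.

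Moving a net point by at most $N^{-20}$ changes each bad summand of $H$ by at most 2. By (11), it changes every other summand by $O(N^{-10})$. The total change is at most $8cd+O(MN^{-10})=o(L)$. This proves (16).

### F.5 Completion of the proof

Combining (12)–(16), we obtain, uniformly over $\|Y\|\le\epsilon_D$,
$$\|F(Y)\|\le1+o_P(1),\qquad\langle F(Y),Y\rangle\ge\bar\varphi(Y)-o_P(1)\|Y\|.\tag{18}$$
For $m=1$, this is (3) with $\lambda=0$. For $m\ge2$, Lemma 6 and (15) give (3) with $\lambda=\frac12$. ∎

## G Proofs of Corollaries 1 and 2

Corollary 1 follows by inserting Theorem 3 into Theorem 1, Proposition 1 and Theorem 2.

For Corollary 2, the covariance estimate for isotropic sub-Gaussian vectors [18, Theorem 5.39 and Remark 5.40] gives two facts. The $d$-th largest eigenvalue of $\sum_ix_ix_i^\top$ is at least $N/(2d)$ with probability tending to one. Also,
$$\Big\|\sum_jo_jo_j^\top-\frac MDI\Big\|_2=O_P\big(\sqrt{M/D}+1\big).$$
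By the Davis–Kahan theorem, the largest principal angle between $B_0$ and $B^\star$ is $O_P(\rho_D+d/N)$. At most $m$ principal angles are non-zero, so $\|Y_0\|\le h$ with probability tending to one. Now apply Theorem 3 with $\rho=0$ and $\epsilon_D=2h$, followed by Theorem 1. ∎

## H Proof of Theorem 4

Let $K=8/(1-\beta)$. When the TRC holds, (7) keeps all iterates in the $\epsilon_D$-ball. Hence $Y_\infty$ exists, and
$$\|Y_\infty-Y_k\|\le Kh\beta^k.\tag{19}$$

We first show that $\bar\varphi$ is nearly Euclidean on the plane spanned by $E$ and $W$. Assume $c\le d$; otherwise transpose. Writing $W$ as a normalized Gaussian matrix gives
$$\mathbb E\Delta(W)^2=\frac{c+d+1}{cd+2}-\frac1c\le\frac2d,\qquad\mathbb E\|E^\top W\|^2=\frac1d,\qquad\mathbb E\langle E,W\rangle^2=\frac1{cd}.$$
Moreover,
$$\Delta(aE+bW)\le a^2\Delta(E)+b^2\Delta(W)+2|ab|\,\|E^\top W\|.$$
By (15) and Lemma 5, $\bar\varphi=1-o_P(1)$ uniformly on the unit circle of this plane.

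Identify the plane isometrically with $\mathbb R^2$, so that $E=(1,0)$ and $W=(0,1)+o_P(1)$. Let $z_0=(0,1)$ and $z_{k+1}=T_{s_k}z_k$. The law of this chain does not depend on $D$, and almost surely it never hits 0.

We claim that $\|y_k-z_k\|=o_P(1)$ for each fixed $k$. This holds for $k=0$. If it holds for $k$, then $\bar\varphi(y_k/\|y_k\|)=1-o_P(1)$, because $\bar\varphi$ is 1-Lipschitz. Expanding the square with (18) gives $F(Y_k)=y_k/\|y_k\|+o_P(1)$. The claim for $k+1$ then follows from (8) and (11).

Suppose $\beta\ge\frac{1+\rho}2+9\theta$. The proof of Theorem 1, with $\lambda=0$ and $\eta=3\theta$, shows that $\|z_k\|\le2$ for all $k$. By (19), for each fixed $k$ we have $\|Y_\infty\|/h\le(K+3)\beta^k$ with probability tending to one. Since $k$ is arbitrary, the ratio tends to zero in probability.

Suppose instead that $\beta<\frac{1+\rho}2$. By Lemma 4, the chain $z_k$ almost surely leaves the ball of radius $K+2$. So for each $\tau>0$ there is $n$ such that, with probability at least $1-\tau-o(1)$, some $k\le n$ has $\|y_k\|>K+1$. On that event, (19) gives $\|Y_\infty\|/h\ge\beta^n$. ∎
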